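# The Expressive Power of Layer-wise Private Message Passing on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which large sets of nodes can be told apart by graph networks that protect edges by randomizing every neighborhood aggregation, with a privacy budget divided among the layers. The networks may have any depth and width, and may process all earlier messages globally. Fix the budget and the maximum degree. We prove that two large sets of nodes with isomorphic $r$-hop neighborhoods can be separated with advantage at most $e^{-\Omega(r\log r)}$, and that this order of decay is attained. For finitely many feature values, this yields an exact characterization: two large node sets of equal size can be separated if and only if their average rooted homomorphism counts differ for some fixed pattern, of any treewidth. For Gaussian sum aggregation with constant budget, the restriction to local information persists up to degree $(\log n)^{1/2-o(1)}$ and fails at degree $O(\sqrt{\log n})$. Finally, no network in our model with constant budget recovers communities in a stochastic block model of constant average degree, although centrally private algorithms can.

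## 1 Introduction

How much expressive power does a graph network lose when its edges must remain private? Sajadmanesh et al. (2023) raised this question for graph neural networks (GNNs) that add noise to each aggregation. Anonymous (n.d.) approached it through noisy homomorphism densities. That work shows that such embeddings are expressive in expectation, and it bounds their noise in terms of the number of edges of the patterns. This describes one mechanism. It leaves open what private networks *cannot* express, and whether a deeper or more global architecture could see more than homomorphism counts do.

We answer both questions for node-level outputs of layer-wise private networks on bounded-degree graphs. Privacy excludes no pattern, whatever its treewidth. It does impose a finite *range*, which depends on the budget, the degree and the desired accuracy, but not on the depth or the size of the graph.

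The range comes from a simple count. A signal that travels $r$ hops must use $r$ layers in the right order. If these layers share a budget $\rho$, the total weight of all such schedules is about $\rho^r/r!$. The difficulty is that all messages are public. A network can apply global attention, spectral methods or exhaustive search to them, and feed the result back to every node. We must show that this global channel does not extend the range.

**Main contributions.**

- **(i)** We prove a range bound for all layer-wise private networks on bounded-degree graphs (Theorem 4.2).
- **(ii)** We deduce that, for finitely many feature values, rooted homomorphism counts characterize their power to separate large node sets (Theorem 4.4).
- **(iii)** For Gaussian sum aggregation, we locate the degree at which the bound breaks down, up to a $\log\log n$ factor at constant budget (Theorem 5.1). We also separate layer-wise from central privacy on sparse block models (Theorem 5.2).

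## 2 Related Work

Without privacy, message passing is characterized by the Weisfeiler–Leman test (Xu et al., 2019; Morris et al., 2019), and many stronger architectures are characterized by homomorphism counts (Zhang et al., 2024). Random node features together with a global readout make GNNs universal (Abboud et al., 2021). Our networks are allowed both.

Aggregation perturbation underlies GAP and ProGAP (Sajadmanesh et al., 2023; Sajadmanesh & Gatica-Perez, 2024). Our model is the version of local edge privacy (Dhulipala et al., 2022) in which all nodes have the same budget in a given round. The closest results in the local model concern particular counts. Eden et al. (2023) prove lower bounds for triangles, and Hu et al. (2026) count acyclic patterns. Chen & Peng (2026) study general patterns in bounded-degree graphs and prove a lower bound under arbitrary interaction. To our knowledge, no earlier result bounds all node-level outputs at arbitrary depth.

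Our proof uses information percolation (Evans & Schulman, 1999; Polyanskiy & Wu, 2017), organized as a hierarchy over subsets in the manner of Lacker (2023). It also uses the contraction of private channels (Duchi et al., 2013). The new step removes the global channel by combining likelihood ratios with Brègman's permanent inequality. Our constructions adapt the random signs of Kane et al. (2012) and the noisy power method (Hardt & Price, 2014).

## 3 Preliminaries

### 3.1 Graph theory and expressivity

Graphs are finite and simple, and nodes may carry public features. The *$r$-ball* of $v$ is the subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$. The *depth* of a node is its distance from the root. Isomorphisms of balls preserve roots and features.

A *pattern* $F$ is a connected rooted graph with $e(F)$ edges, some of whose nodes may prescribe a feature. We write $\hom(F,G,v)$ for the number of homomorphisms from $F$ to $G$ that respect these features and send the root to $v$.

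For disjoint node sets $U,W$ of equal size and a real function $y$ on nodes, put
$$\operatorname{gap}(y)=\frac1{|U|}\Big(\sum_{v\in U}y_v-\sum_{v\in W}y_v\Big).$$

### 3.2 Differential privacy

A mechanism is *$\rho$-zCDP* if its output laws on neighboring inputs have Rényi divergence $D_\alpha\le\rho\alpha$ for all $\alpha>1$. An $\epsilon$-DP mechanism is $(\epsilon^2/2)$-zCDP (Bun & Steinke, 2016).

**Definition 3.1 (Layer-wise private network).** The $n$ nodes receive distinct, uniformly random names from $[n]$. The features attached to the names and a random seed are public. A *network with budget $\rho$* has any finite number of layers, with budgets $\rho_t$ fixed in advance and $\sum_t\rho_t\le\rho$.

In layer $t$, each name $b$ publishes a message drawn with fresh randomness from a kernel $k_{t,b}(\cdot\mid N)$, where $N$ is the set of names of its neighbors. The kernel may depend arbitrarily on the public data and on all messages of earlier layers. It must be $\rho_t$-zCDP with respect to adding or removing one element of $N$.

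At the end, each name receives an output in $[0,1]$, which is an arbitrary function of the public data and all messages. We write $y_v$ for the output at node $v$.

An edge occurs in two neighbor sets, so the transcript is $2\rho$-zCDP at the edge level. Random naming has no effect on a permutation-equivariant network. The definition covers randomized response followed by any algorithm, and it covers nonlinear aggregation. Since the output function is arbitrary, it includes any classifier applied to the node embeddings.

**Definition 3.2 (Gaussian sum network).** This is the special case
$$k_{t,b}(\cdot\mid N)=\mathcal N\Big(\sum_{c\in N}X^t_{b,c},\,I\Big),\qquad \|X^t_{b,c}\|_2^2\le2\rho_t ,$$
in any dimension. Edge-private GAP and ProGAP aggregate in this way.

Given a degree bound $\Delta\ge2$, we set
$$\lambda=32\rho\Delta^3\ \text{ in general},\qquad \lambda=32\rho\Delta^2\ \text{ for Gaussian sum networks}.$$

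## 4 Expressivity-Privacy Trade-off

We first show what private networks can express, then bound their range, and finally combine the two results. The proofs are in Appendix B.

### 4.1 Expressivity in expectation

Every pattern is visible at every budget. The construction uses known counting techniques.

**Proposition 4.1.** *Let $F$ be a pattern with $e(F)\ge1$, let $\rho>0$, and put $\gamma=\min\{1/(2\Delta),\sqrt{\rho/(2e(F))}\}$. There is a network with budget $\rho$ and $e(F)$ layers such that, on every graph of maximum degree at most $\Delta$,*
$$\mathbb E\,y_v=\tfrac12\big(1+\gamma^{e(F)}\hom(F,G,v)\big).$$

The strength of this signal depends on neither the treewidth of $F$ nor the size of $G$.

### 4.2 The range of a private network

Our main result bounds the correlation between a network's output and any labeling that local structure does not explain.

**Theorem 4.2 (Range bound).** *Let $s\ge\max\{1,8\lambda\}$ and $r\ge8s\ln\Delta$ be integers. Let $K$ be a nonempty set of nodes with pairwise isomorphic $r$-balls, and suppose that all nodes of these balls have degree at most $\Delta$ in $G$. Let $\sigma:K\to[-1,1]$ have sum zero. Then every network with budget $\rho$ satisfies*
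$$\mathbb E\,\Big|\frac1{|K|}\sum_{v\in K}\sigma_vy_v\Big|\ \le\ \Big(\frac{8\lambda}{s}\Big)^{s/2}+\frac{30\,\Delta^{2r}e^{\lambda}}{|K|^{1/15}} .$$

The bound involves neither depth nor width. The network may be designed with knowledge of $\sigma$ and of $G$ up to the random naming. Because the absolute value is inside the expectation, the bound also rules out separating two groups without knowing which is which. On large classes, the advantage falls below $\eta$ at radius $O((\lambda+\log(1/\eta))\log\Delta)$.

**Remark 4.3 (The decay is optimal).** For fixed $\rho$ and $\Delta$, taking $s=\lfloor r/(8\ln\Delta)\rfloor$ makes the first term $e^{-\Omega(r\log r)}$. Conversely, take many disjoint paths with $r+1$ edges, and mark the far end of half of them. All near ends have isomorphic $r$-balls. Proposition 4.1, applied to the marked path, separates the two halves with expected gap $\gamma^{r+1}/2=e^{-O(r\log r)}$.

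The proof of Theorem 4.2 selects many disjoint balls and reveals all names outside their interiors. It then considers an experiment in which only one ball uses its true edges, while all other messages are predicted from the public transcript. In that experiment, cutting the ball at depth $s$ is nearly undetectable from the root. A permanent inequality transfers this conclusion to the real network.

### 4.3 An exact characterization

**Theorem 4.4.** *Fix $\Delta$, a budget $\rho>0$ and a finite set of feature values. Let $G_j$ be graphs of maximum degree at most $\Delta$, with disjoint node sets $U_j,W_j$ such that $|U_j|=|W_j|\to\infty$. The following are equivalent.*

1. *For every pattern $F$, $\operatorname{gap}(\hom(F,G_j,\cdot))\to0$.*
2. *The supremum of $\mathbb E|\operatorname{gap}(y)|$ over all networks with budget $\rho$ tends to $0$.*

Condition 1 does not mention $\rho$. Raising the budget by a constant factor can strengthen a separation, but it cannot create one.

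For graph embeddings, let $U_j$ and $W_j$ be the node sets of two $n$-node graphs processed as one batch, with graph membership used only for the final mean pooling. Then the pooled outputs can be separated exactly when the normalized counts $\hom(F,\cdot)/n$ differ asymptotically for some connected $F$. In this setting, the counts used by Anonymous (n.d.) capture everything that layer-wise private networks can distinguish.

## 5 Applications

**Growing degree.** Two copies of a vertex-transitive graph have the same balls at every radius, so separating them is a purely global task.

**Theorem 5.1.** *Let $G$ consist of two copies $U,W$ of a featureless $\Delta$-regular graph $H$ on $n$ nodes.*

1. *If $H$ is vertex-transitive and $(1+\rho\Delta^2)\ln^2\Delta=o(\ln n)$, then every Gaussian sum network with budget $\rho$ has $\mathbb E|\operatorname{gap}(y)|=o(1)$.*
2. *If all nontrivial adjacency eigenvalues of $H$ have absolute value at most $\Delta/20$, and $\rho\Delta^2\ge32\lceil\ln(64n)\rceil$, then some Gaussian sum network with budget $\rho$ has $\mathbb E|\operatorname{gap}(y)|\ge1/400$.*

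The non-bipartite Ramanujan graphs of Lubotzky et al. (1988) with $\Delta\ge1600$ meet both structural assumptions. For constant $\rho$, the transition on these graphs therefore occurs at $\Delta=(\log n)^{1/2+o(1)}$.

**Stochastic block model.** Give the nodes hidden, independent, uniform signs $\sigma_v$. Join two nodes with probability $c_{\rm in}/n$ if their signs agree and $c_{\rm out}/n$ otherwise. There are no features.

**Theorem 5.2.** *For all fixed $c_{\rm in},c_{\rm out}$ and $\rho$, every sequence of networks with budget $\rho$ satisfies $\mathbb E|n^{-1}\sum_v\sigma_vy_v|\to0$.*

This holds even when $c_{\rm out}=0$. In contrast, Chen et al. (2026) achieve weak recovery of balanced communities with central $\epsilon$-edge-DP, for every fixed $\epsilon>0$ and all parameters above the Kesten–Stigum threshold. The obstruction thus comes from privatizing the aggregations layer by layer.

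## 6 Conclusion

On bounded-degree graphs with finitely many feature values, layer-wise private networks separate exactly the large node sets that homomorphism counts separate. Additional depth and global computation do not enlarge this class.

**Limitations.** The constants are large, and the results are asymptotic. They do not cover central mechanisms, or a single decision about a whole graph computed from its own transcript.

Layer-wise accounting is also essential when features are arbitrary. Suppose that features reveal the height of each node in a ternary tree, and that each node may spend its whole budget in a round of its choice. It can then release the majority of its children's bits, flipped with a fixed probability below $1/6$. This relays a bit over any distance (von Neumann, 1956).

**Future work.** It remains open whether a range bound holds for node-specific budget schedules on featureless graphs, and whether $\Delta^3$ can be replaced by $\Delta^2$ for general kernels.

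## References

Abboud, Ceylan, Grohe, Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

Anonymous. On the trade-off between expressivity and privacy in graph representation learning. Under review, n.d.

Brègman. Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.*, 1973.

Bun, Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

H. Chen, Sridharan, Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

X. Chen, Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

Dhulipala, Liu, Raskhodnikova, Shi, Shun, Yu. Differential privacy from locally adjustable graph algorithms. *FOCS*, 2022.

Duchi, Jordan, Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

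Eden, Liu, Raskhodnikova, Smith. Triangle counting with local edge differential privacy. *ICALP*, 2023.

Evans, Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory*, 1999.

Hardt, Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

Hu, Wang, Dong. Acyclic graph pattern counting under local differential privacy. arXiv:2603.19671, 2026.

Kane, Mehlhorn, Sauerwald, Sun. Counting arbitrary subgraphs in data streams. *ICALP*, 2012.

Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.*, 2023.

Lovász. *Large Networks and Graph Limits*. AMS, 2012.

Lubotzky, Phillips, Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.

Mossel, Neeman, Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*, 2015.

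Polyanskiy, Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

Sajadmanesh, Gatica-Perez. ProGAP: Progressive graph neural networks with differential privacy guarantees. *WSDM*, 2024.

Sajadmanesh, Shamsabadi, Bellet, Gatica-Perez. GAP: Differentially private graph neural networks with aggregation perturbation. *USENIX Security*, 2023.

Soules. New permanental upper bounds for nonnegative matrices. *Linear Multilinear Algebra*, 2003.

von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

Xu, Hu, Leskovec, Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

Zhang et al. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*, 2024.

## A Additional Preliminaries

Logarithms are natural, and $\operatorname{avg}$ denotes a uniform average.

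We use group privacy: a $\rho$-zCDP mechanism is $j^2\rho$-zCDP for inputs at distance $j$ (Bun & Steinke, 2016). Both KL divergence and $\chi^2=e^{D_2}-1$ are jointly convex. Hence any two mixtures $Q,Q'$ of the laws $k_{t,b}(\cdot\mid N)$ with $|N|\le d$ satisfy
$$\mathrm{KL}(Q\|Q')\le4\rho_td^2,\qquad D_2(Q\|Q')\le8\rho_td^2. \tag{1}$$

**Lemma A.1 (Contraction).** *Let $\theta\to u\to m$ be a Markov chain. Suppose that the channel $k$ from $u$ to $m$ satisfies $D_2(k_u\|k_{u'})\le d$ for all $u,u'$. Then $I(\theta;m)\le\min\{1,4d\}\,I(\theta;u)$.*

*Proof.* By data processing we may assume $d<1/4$, so that $\chi:=e^d-1\le2d$. Let $\mu$ be the law of $u$, and let $\mu_\theta$ be its law given $\theta$. Write $\mu_\theta-\mu=h(\mu_+-\mu_-)$, where $\mu_\pm$ are probability measures and $h$ is the total variation distance. By convexity and the triangle inequality,
$$\mathrm{KL}(\mu_\theta k\|\mu k)\le h^2\int\frac{(\mu_+k-\mu_-k)^2}{\mu k}\le4\chi h^2 .$$
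Pinsker's inequality bounds this by $2\chi\,\mathrm{KL}(\mu_\theta\|\mu)$. Now average over $\theta$. ∎

**Lemma A.2 (Decoupling).** *Let $R$ be finite and let $\mathcal A=\prod_{x\in R}I_x$, where $|I_x|=M$. Choose $a^1,\dots,a^M\in\mathcal A$ so that the maps $i\mapsto a^i_x$ are independent uniform bijections. Put $\delta=(2+\ln M)/\sqrt M$. For nonnegative functions $f_i$ on $\mathcal A$,*
$$\mathbb E\prod_if_i(a^i)\le\prod_i\Phi(f_i),\qquad \Phi(f)=\sum_{A\subseteq R}\delta^{|A|}\operatorname*{avg}_{a_{R\setminus A}}\Big(\operatorname*{avg}_{a_A}f^2\Big)^{1/2}.$$

*Proof.* First let $|R|=1$, so that the left side is a permanent divided by $M!$. Brègman (1973) proved that a $0/1$ matrix with positive row sums $d_i$ has permanent at most $\prod_i(d_i!)^{1/d_i}$. From $d!\le e\sqrt d\,(d/e)^d$ and $e^u\le1+2u$ on $[0,1]$, we get
$$(d!)^{1/d}\le(d+2+\ln d)/e .$$
Since $M!\ge(M/e)^M$, indicator functions satisfy
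$$\mathbb E\prod_if_i(a^i)\le\prod_i\Big(\operatorname{avg}f_i+\frac{2+\ln M}{M}\max f_i\Big).$$
Writing $f_i=\int_0^\infty\mathbf 1[f_i>u]\,du$ extends this to nonnegative functions by multilinearity (compare Soules, 2003). As $\max f\le(M\operatorname{avg}f^2)^{1/2}$, the case $|R|=1$ follows.

In general, apply this case to one coordinate $x$ at a time. Each application replaces $f_i$ by $\operatorname{avg}_xf_i+\delta(\operatorname{avg}_xf_i^2)^{1/2}$. Minkowski's inequality moves the new $L^2$ norm inside the sums and $L^1$ averages already present, and this gives $\Phi$. ∎

## B Missing Proofs

### B.1 Expressivity

*Proof of Proposition 4.1.* Choose a spanning tree of $F$. For each remaining edge $f=uu'$, attach to $u$ a new leaf, regarded as a copy of $u'$. The result is a rooted tree with $e(F)$ edges.

Draw independent public uniform signs $\xi_{f,c}$ for all such $f$ and all names $c$. For a tree node $z$, let $\phi_z(c)$ be the indicator that $c$ meets the feature requirement of $z$, multiplied by $\xi_{f,c}$ for every $f=uu'$ such that $z$ is $u'$ or the leaf added for $f$.

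Process the tree from the leaves upward, and put
$$X^z_c=\phi_z(c)\prod_{z'\text{ child of }z}m^{z'}_c\ \in[-1,1].$$
For each non-root $z$ there is one layer. In it, name $b$ publishes a sign $m^z_b$ whose mean is $\gamma\sum_{c\in N}X^z_c$, clipped to $[-\frac12,\frac12]$. Both outcomes have probability at least $1/4$, and one neighbor changes these probabilities by at most $\gamma/2$. The layer is therefore $2\gamma$-DP, and the total budget is $2\gamma^2e(F)\le\rho$.

No clipping occurs when degrees are at most $\Delta$. Given the public signs, different subtrees use independent randomness. By induction, the conditional mean of $X^{\rm root}$ at $v$ is $\gamma^{e(F)}\sum_h\prod_z\phi_z(h(z))$, summed over rooted homomorphisms $h$ from the tree. Averaging over the signs keeps exactly those $h$ that send every copy to the same node as its original. These correspond to the homomorphisms from $F$. Output $(1+X^{\rm root})/2$. ∎

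### B.2 Range

We prove a version that tracks individual degrees. Put $p(x)=32\rho\deg(x)^2$ in general and $p(x)=32\rho\deg(x)$ for Gaussian sum networks. For $1\le s\le r-2$, define
$$\Gamma(v)=\sum_{x_0,\dots,x_\ell}\frac{4\rho\deg(x_\ell)^2}{\ell!}\prod_{j<\ell}p(x_j).$$
The sum runs over simple paths in the $r$-ball of $v$ that start at depth $0$ or $r$ and end at depth $s$ or $s+1$. Degrees are taken in $G$.

**Proposition B.1.** *Let $K,\sigma,\Delta$ be as in Theorem 4.2, and let $1\le s\le r-2$ be arbitrary. Every network with budget $\rho$ satisfies*
$$\mathbb E\Big|\operatorname*{avg}_{v\in K}\sigma_vy_v\Big|\le\max_{v\in K}\sqrt{8\Gamma(v)}+30\Delta^{2r}e^\lambda|K|^{-1/15}.$$

*Proof.* By adding a silent layer, assume $\sum_t\rho_t=\rho$. In Steps 1–4, fix $v_1,\dots,v_M\in K$ with disjoint $r$-balls. Write $\sigma_i$ and $y_i$ for the values at $v_i$.

**Step 1: Hidden names.** Identify the balls by isomorphisms. Call the positions of depth less than $r$ *roles*. Let $R$ be the set of roles and $o$ the root, so that $|R|\le\Delta^r$. Nodes of depth $r$ are *boundary nodes*.

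Condition on the seed, on the names of all nodes that occupy no role, and on the set $I_x$ of the $M$ names occupying each role $x$. This fixes all public data. Let $a^i\in\mathcal A=\prod_xI_x$ list the hidden names in ball $i$. These tuples are distributed as in Lemma A.2. The neighbor sets of the nodes in ball $i$ depend only on $a^i$, and those of nodes outside the balls are known.

For the analysis, list the messages of each layer in *phases*. There is one phase for each set $I_x$, and one phase for all remaining names. Fix an order of the phases in each layer. We will average over these orders in Step 3.

Let $P$ be the law of the transcript $\tau$, and let $g_b(\tau)$ be the output at name $b$. Call $P(\cdot\mid\text{past})$ the *predictive law* of a message. For a name in one of the balls, it is a mixture of that name's kernels with $|N|\le\Delta$. Define
$$L_b(N)=\prod_t\frac{dk_{t,b}(\cdot\mid N)}{dP(\cdot\mid\text{past})}(m_{t,b}).$$
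By (1), these ratios are almost surely positive and finite.

**Step 2: One-ball experiments.** For $a\in\mathcal A$, give the roles of ball $i$ the names $a$. Let $w^1_i(a)$ be the product of $L_b(N)$ over the nodes of that ball, with their resulting names $b$ and neighbor sets $N$. Define $w^0_i(a)$ in the same way after deleting all edges between depths $s$ and $s+1$.

Each $w_i^\theta(a)P$ is a probability law. Under it, the names in ball $i$ use their kernels and all other names use their predictive laws. By Bayes' rule, the posterior density of the true tuples, relative to their prior, is
$$\prod_iw^1_i(a^i). \tag{2}$$

If $a$ and $a'$ differ only on $A\subseteq R$, then $w=w_i^\theta$ satisfies
$$\mathbb E_P\big[w(a)^2/w(a')\big]\le e^{\lambda|A|}. \tag{3}$$
To see this, add the worst-case conditional divergences $D_2$ over all messages. At most $2|A|$ names switch between a kernel and a predictive law, and by (1) each contributes at most $8\rho\Delta^2$. Any other name of the ball with $j$ neighbors in $A$ contributes at most $8\rho j^2\le8\rho\Delta j$, and these numbers $j$ sum to at most $\Delta|A|$. The total is at most $24\rho\Delta^2|A|\le\lambda|A|$. The same bound holds for every prefix of the transcript.

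Let $Q_i^\theta$ be the experiment in which $a$ is uniform on $\mathcal A$ and $\tau\sim w_i^\theta(a)P$. The weight $w_i^0$ is a product of two factors. One involves only roles of depth at most $s$ and is the same for all $i$. The other involves only deeper roles. Hence
$$\bar y(\tau)=\mathbb E_{Q_i^0}[g_{a_o}(\tau)\mid\tau]$$
does not depend on $i$.

Let $d_i$ be the total variation distance between the laws of $(\tau,a_o)$ under $Q_i^0$ and $Q_i^1$. For every function $h(\tau)\in[-1,1]$,
$$\big|\mathbb E_{Q_i^1}[h(\tau)(g_{a_o}-\bar y)]\big|\le2d_i . \tag{4}$$

**Step 3: The root cannot detect the cut.** Fix $i$, choose a uniform bit $\theta$, and run $Q_i^\theta$. For $S\subseteq R$, track
$$H(S)=I(\theta;\ \text{transcript so far},\ a_S).$$
Initially $H(S)=0$. At the end, Pinsker's inequality gives $2d_i\le\sqrt{8H(\{o\})}$.

Write $H^-$ and $H^+$ for the values before and after a phase of layer $t$. There are four cases.

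*(a) The phase of a role $x\in S$ whose depth is not $s$ or $s+1$.* Given $a_S$, the only informative message is the message $m$ of name $a_x$. All other messages in the phase are generated from the preceding transcript. The kernel of $m$ depends on $\theta$ only through the names of the neighbors of $x$. Apply Lemma A.1 conditionally on $a_S$ and the transcript before the phase. With (1) and the chain rule, this gives
$$H^+(S)\le\mathbb E_J\,H^-(S\cup J). \tag{5}$$
Here $J$ is the set of all roles adjacent to $x$ with probability $\min\{1,32\rho_t\deg(x)^2\}$, and is empty otherwise.

In a Gaussian sum network, write $m$ as a sum of independent messages $\mathcal N(X^t_{a_x,c},I/\deg(x))$, one for each neighbor name $c$. Each is a channel from a single name, with $D_2\le8\rho_t\deg(x)$. Use data processing, and then apply Lemma A.1 to these messages one at a time, conditionally on everything else retained. This proves (5) with each adjacent role included independently with probability $\min\{1,32\rho_t\deg(x)\}$.

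In both models, a given neighbor belongs to $J$ with probability at most $(\rho_t/\rho)p(x)$.

*(b) The phase of the known names.* Predictive messages leave $H$ unchanged. The boundary nodes of ball $i$ are not incident to the cut, so the argument in (a) applies to each of them, for every $S$.

*(c) The phase of a role $x\in S$ of depth $s$ or $s+1$.* Again only one message is informative. By (1), $H^+(S)\le H^-(S)+4\rho_t\deg(x)^2$.

*(d) The phase of a role $x\notin S$.* Consider the message of $b\in I_x$, and put $\alpha=\Pr(a_x=b\mid\theta,a_S,\text{past})$. The conditional law of the message is $(1-\alpha)P'+\alpha Q'$, where $P'$ is the predictive law and $Q'$ is a mixture of kernels. The increase in $H(S)$ is at most the expected KL divergence of this law from $P'$. By (1), that is at most
$$\mathbb E\big[\alpha^2\chi^2(Q'\|P')\big]\le(e^{8\rho_t\Delta^2}-1)\,\mathbb E\alpha^2.$$

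Conditioning on all of $a_{R\setminus\{x\}}$ can only increase $\mathbb E\alpha^2$. Let $a^{(c)}$ be $a$ with $a_x$ replaced by $c$, and let $w$ be the weight $w_i^\theta$ of the current prefix. The arithmetic–harmonic mean inequality and (3) give
$$\mathbb E\alpha^2\le\mathbb E\Big[\mathbf 1_{a_x=b}\frac{w(a)}{\sum_cw(a^{(c)})}\Big]\le\frac1{M^2}\sum_c\mathbb E\Big[\mathbf 1_{a_x=b}\frac{w(a)}{w(a^{(c)})}\Big]\le\frac{e^\lambda}{M^2}.$$
Since $\sum_t(e^{8\rho_t\Delta^2}-1)\le e^\lambda$, all phases of type (d) together contribute at most $|R|e^{2\lambda}/M$.

Now apply these inequalities backward in time. Start from $S=\{o\}$, and enlarge $S$ by independent random sets $J$ in cases (a) and (b). Let $S^*$ be the set obtained at time zero. Then
$$H(\{o\})\le\sum_{z\text{ of depth }s,\,s+1}4\rho\deg(z)^2\Pr(z\in S^*)+|R|e^{2\lambda}/M .$$

If such a role $z$ lies in $S^*$, there is a simple path $x_0,\dots,x_\ell=z$ that starts at the root or at a boundary node and continues through roles. Moreover, each $x_{j+1}$ was added by $x_j$, at strictly decreasing times.

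Take the phase orders to be independent and uniform in each layer, and use a union bound over the layers $t_0,\dots,t_{\ell-1}$ of these additions. The probability of the path is then at most $\prod_{j<\ell}p(x_j)$ times the probability that its $\ell$ phases are in decreasing order when the $t_j$ are independent with law $(\rho_t/\rho)_t$. The nodes $x_0,\dots,x_{\ell-1}$ belong to different phases, so these $\ell$ times are distinct and exchangeable. The latter probability is therefore $1/\ell!$.

Summing over paths and using Jensen's inequality, we obtain
$$\mathbb E_{\rm orders}[2d_i]\le\sqrt{8\Gamma(v_i)}+\sqrt{8|R|/M}\;e^\lambda . \tag{6}$$

**Step 4: Return to the real network.** Put $D=\sum_i\sigma_i(y_i-\bar y)$ and $\zeta=|R|\delta e^{\lambda/2}$, with $\delta$ as in Lemma A.2. We claim that, for every choice of orders,
$$\mathbb E|D|/M\le\operatorname*{avg}_i2d_i+8\sqrt\zeta . \tag{7}$$
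This is trivial if $\zeta>1$. Otherwise let $\beta=\sqrt\zeta$. Choose the sign $\omega(\tau)\in\{\pm1\}$ that maximizes $\mathbb E[e^{\beta\omega D}\mid\tau]$, and set
$$f_i(a)=w_i^1(a)\exp\big(\beta\omega\sigma_i(g_{a_o}-\bar y)\big).$$
By Jensen's inequality, (2) and Lemma A.2,
$$\beta\,\mathbb E[\,|D|\mid\tau]\le\ln2+\ln\mathbb E[e^{\beta\omega D}\mid\tau]\le\ln2+\sum_i(\Phi(f_i)-1).$$

Take expectations under $P$. By (4) and the inequality $e^u\le1+u+u^2$ for $|u|\le1$, the term $A=\emptyset$ of $\Phi(f_i)$ has expectation at most $1+2\beta d_i+\beta^2$.

For $A\ne\emptyset$, use $f_i\le e\,w_i^1$. Fix $a_{R\setminus A}$ and any completion $a'$ of it. Cauchy–Schwarz, the identity $\mathbb E_Pw_i^1(a')=1$ and (3) give
$$\mathbb E_P\Big(\operatorname*{avg}_{a_A}w_i^1(a)^2\Big)^{1/2}\le\Big(\operatorname*{avg}_{a_A}\mathbb E_P\frac{w_i^1(a)^2}{w_i^1(a')}\Big)^{1/2}\le e^{\lambda|A|/2}.$$
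These terms therefore sum to at most $e\big((1+\delta e^{\lambda/2})^{|R|}-1\big)\le2e\zeta$. Since also $(\ln2)/M\le\zeta$, dividing by $\beta M$ proves (7).

We have $|\sum_i\sigma_iy_i|\le|D|+|\sum_i\sigma_i|$, and the left side does not depend on the orders. Average (7) over the orders, use (6) and $\delta\le5M^{-2/5}$, and remove the conditioning of Step 1. This yields
$$\mathbb E\big|\operatorname*{avg}_i\sigma_iy_i\big|\le\max_{v\in K}\sqrt{8\Gamma(v)}+21\Delta^{r}e^\lambda M^{-1/5}+\big|\operatorname*{avg}_i\sigma_i\big| . \tag{8}$$

**Step 5: Sampling the balls.** Draw $M=\lceil|K|^{1/3}\rceil$ nodes independently and uniformly from $K$. By Jensen's inequality, $\mathbb E|\operatorname{avg}_K\sigma_vy_v|\le\mathbb E|\operatorname{avg}_i\sigma_iy_i|$.

If two balls intersect, their roots are joined by a path of length at most $2r$ whose nodes have degree at most $\Delta$. Each ball thus meets at most $2\Delta^{2r}$ balls of $K$, including itself. The sampled balls are therefore disjoint except with probability at most $4\Delta^{2r}|K|^{-1/3}$. Finally, $\mathbb E|\operatorname{avg}_i\sigma_i|\le M^{-1/2}$. Combining these estimates with (8) proves the proposition. ∎

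*Proof of Theorem 4.2.* We have $p(x)\le\lambda/\Delta$ and $4\rho\Delta^2\le\lambda/8$. For $q\ge\lambda$,
$$\sum_{\ell\ge q}\lambda^\ell/\ell!\le(\lambda/q)^qe^q .$$
Paths from the root have length at least $s$. Paths from the boundary have length at least $s'=r-s-1$, and we count them from their at most $2\Delta^{s+1}$ possible endpoints. Thus
$$\Gamma(v)\le\frac\lambda8\Big[\Big(\frac{e\lambda}s\Big)^s+2\Delta^{s+1}\Big(\frac{e\lambda}{s'}\Big)^{s'}\Big].$$
The hypotheses imply $e\lambda/s\le1/e$ and $s'-s\ge\ln(2\Delta^{s+1})$. So the second term is at most the first, and
$$8\Gamma(v)\le2\lambda(e\lambda/s)^s\le(8\lambda/s)^s.$$
Proposition B.1 now gives the theorem. ∎

### B.3 The characterization

*Proof of Theorem 4.4.* Condition 2 implies condition 1 by Proposition 4.1. Patterns without edges only test public features.

Assume condition 1 and fix $r$. There are finitely many types of $r$-balls. The counts of patterns whose nodes lie within distance $r$ of the root are functions of the type. Their span contains the constants and is closed under products, by gluing patterns at their roots. It also separates types, because injective counts are linear combinations of the counts of quotient patterns (Lovász, 2012). The span therefore contains the indicator of every type.

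It follows that, after discarding $o(|U_j|)$ nodes, each type occurs equally often in $U_j$ and in $W_j$. Apply Theorem 4.2 to each type, with $r=\lceil8s\ln\Delta\rceil$, $\sigma=1$ on $U_j$ and $\sigma=-1$ on $W_j$. Uniformly over networks,
$$\limsup_j\mathbb E|\operatorname{gap}(y)|\le2(8\lambda/s)^{s/2}.$$
Letting $s\to\infty$ gives condition 2. ∎

### B.4 Applications

*Proof of Theorem 5.1.* For part 1, apply Theorem 4.2 to all nodes, with $s=\lfloor\ln n/(1000\ln^2\Delta)\rfloor$ and $r=\lceil8s\ln\Delta\rceil$. Then $s\to\infty$, $\lambda/s\to0$ and $\Delta^{2r}e^\lambda\le n^{0.016+o(1)}$. Both terms of the bound tend to zero.

For part 2, let $B$ be the adjacency matrix of $H$ divided by $\Delta$, and let $T=\lceil\ln(64n)\rceil$. Starting from $x^0=0$, run
$$m^t=8Bx^t+Z^t,\qquad x^{t+1}=\tanh(m^t),\qquad 0\le t<T,$$
on both copies, with standard Gaussian vectors $Z^t$. Each layer has budget $32/\Delta^2$.

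Consider one copy, and let $\bar x^t$ be the mean of $x^t$. Let $(u_t)$ be an independent stationary random walk on $H$. The chain rule and Gaussian integration by parts give
$$8^{T-1}\,\mathbb E\prod_{t<T}\operatorname{sech}^2(m^t_{u_t})=\mathbb E\sum_u\frac{\partial\bar x^T}{\partial Z^0_u}=\mathbb E\Big[\bar x^T\sum_uZ^0_u\Big]\le\sqrt n .$$
Jensen's inequality and $\ln\operatorname{sech}^2z\ge-z^2$ now yield
$$\operatorname*{avg}_{t<T}\mathbb E(m^t_{u_t})^2\ge\ln8-\frac{\ln(8\sqrt n)}T\ge\ln8-\frac12 .$$
On the other hand, the spectral assumption gives
$$\mathbb E(m^t_{u_t})^2\le1+64\big(\mathbb E(\bar x^t)^2+1/400\big).$$
Hence some $t$ has $\mathbb E|\bar x^t|\ge\mathbb E(\bar x^t)^2\ge1/200$. The means on the two copies are independent and symmetric about zero. So the output $y=(1+x^t)/2$ satisfies $\mathbb E|\operatorname{gap}(y)|\ge1/400$. ∎

*Proof of Theorem 5.2.* We use the standard local limit of the model (Mossel et al., 2015). For each fixed radius, the empirical law of a ball together with its root sign converges in probability. The limit is the ball of a Galton–Watson tree with Poisson offspring of mean $(c_{\rm in}+c_{\rm out})/2$, with an independent uniform sign.

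In this tree, put
$$\Psi_q(z)=\sum_{\ell\ge q}\frac1{\ell!}\sum_{z=x_0,\dots,x_\ell}\ \prod_{j=0}^\ell32\rho\deg(x_j)^2,$$
where the inner sum is over simple paths. Poisson variables have finite third moments. Descending paths of length $\ell$ from a given node therefore have expected total weight at most $C^{\ell+1}$, for a constant $C$. Every path from $z$ climbs to one of finitely many ancestors and then descends. So almost surely $\Psi_0(z)<\infty$ for all $z$, and $\Psi_q(z)\to0$ as $q\to\infty$. Consequently
$$\Gamma(o)\le\Psi_s(o)+\sum_{z\text{ of depth }s,\,s+1}\Psi_{r-s-1}(z)$$
tends to zero almost surely as $r\to\infty$ and then $s\to\infty$.

Given $\eta>0$, choose $s$, $r$ and then $\Delta$ so that, with probability at least $1-\eta$, we have $8\Gamma(o)\le\eta^2$ and all degrees in the $r$-ball are at most $\Delta$. This event consists of finitely many types of $(r+1)$-balls.

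In the block model, the signs within each such type sum to $o(n)$ in probability, so we can balance them by discarding $o(n)$ nodes. Condition on the graph and the signs, and apply Proposition B.1 to each type. The nodes of all other types contribute at most $\eta+o(1)$. Hence
$$\limsup_n\mathbb E\Big|\frac1n\sum_v\sigma_vy_v\Big|\le2\eta .$$
Since $\eta$ was arbitrary, the theorem follows. ∎
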